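\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amsthm,amssymb,bm}
\usepackage[margin=2.6cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\x}{\bm{x}}
\newcommand{\y}{\bm{y}}
\newcommand{\e}{\bm{e}}
\newcommand{\rd}[1]{\lfloor #1\rceil}
\DeclareMathOperator{\ct}{ct}

\title{Mixed Integer $p$-Order Cone Feasibility Is PSPACE-Hard in Fixed Dimension When the Orders Are Given in Binary}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
By a theorem of Khachiyan and Porkolab, mixed integer feasibility over cones of rational orders $r/s$ can be decided, in fixed dimension, in time polynomial in the input length and in the numerators $r$. We prove that $r$ cannot be replaced by $\log r$ unless $\mathrm{P}=\mathrm{PSPACE}$. More precisely, we construct one mixed integer system, with fixed variables, fixed linear constraints, and three-dimensional cones of orders $2$, $p$ and $p/(p-1)$, whose exact feasibility is PSPACE-hard to decide when the only input is the even integer $p$, written in binary. The integer variables carry no explicit bounds. The same holds for a pure integer system whose nonlinear constraints are the convex inequalities $u^2\le vw$ and $u^p\le v^{p-1}w$, with $v,w\ge0$. Thus, convex integer programming in fixed dimension becomes PSPACE-hard once a single exponent is encoded in binary.
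\end{abstract}

\noindent\textbf{Keywords:} $p$-order cone, power cone, integer programming in fixed dimension, computational complexity.

\section{Introduction}

Constraints on $\ell_p$-norms enter conic optimization through the $p$-order cone
$$
\K_p^n:=\{(\x,z)\in\R^{n+1}:\|\x\|_p\le z\}.
$$
They arise in facility location, classification and robust optimization, often together with integer variables. For a rational order $p=r/s>1$, this cone has a representation by $O(n\log r)$ second order cones~\cite{AG,BM}, so the size of the resulting model is polynomial in the binary length of the order.

Blanco, Magron and Mart\'inez-Ant\'on~\cite{BMM} bounded the complexity of continuous feasibility over one or several such cones, paying special attention to the orders $2$, $r$ and $r/(r-1)$ with $r$ even. In fixed dimension, their bounds are polynomial in $r$, but not in $\log r$. They conclude by asking for an extension to mixed integer problems, and for lower bounds. In this paper we prove a lower bound for the mixed integer problem.

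Convex integer programs are expected to be easy in fixed dimension. Lenstra~\cite{Len} proved this for linear constraints, and Khachiyan and Porkolab~\cite{KP} for all convex semialgebraic sets; see also~\cite{Hei,DP}. The running time in~\cite{KP} is polynomial in the degree, which here is again $r$. Oracle methods such as~\cite{OWW} do not refer to a degree, but they need a bounding box and oracles for the constraints. We show that the dependence on $r$ cannot be reduced to a polynomial in $\log r$ unless $\mathrm{P}=\mathrm{PSPACE}$, even if everything other than the order is fixed.

\begin{theorem}\label{th:main}
There is a fixed finite system $\Sigma(p)$, in integer and continuous variables, consisting of linear inequalities with constant integer coefficients and of memberships in $\K^2_2$, $\K^2_p$ and $\K^2_{p/(p-1)}$, for which the following problem is PSPACE-hard: given an even integer $p\ge2$ in binary, decide whether $\Sigma(p)$ is feasible.
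\end{theorem}

The continuous variables can be dispensed with if one uses the power cone
$$
\W_p:=\{(u,v,w)\in\R^3:|u|^p\le v^{p-1}w,\ v\ge0,\ w\ge0\}.
$$

\begin{theorem}\label{th:pure}
There is a fixed finite system $\Sigma'(p)$, consisting of linear inequalities with constant integer coefficients and of memberships in $\W_2$ and $\W_p$, for which the following problem is PSPACE-hard: given an even integer $p\ge2$ in binary, decide whether $\Sigma'(p)$ has a solution in integers.
\end{theorem}

Table~\ref{table} compares these results with the known upper bounds. Both theorems concern exact feasibility with no explicit bounds on the integer variables, and the solutions in our reduction have more than $p$ bits. We do not claim hardness for the continuous problem, or for systems in which all cones have the same order.

\begin{table}[h]
\centering
\begin{tabular}{llll}
\hline
 & Variables & Cones & Complexity\\
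\hline\hline
\cite{BMM} & continuous & any rational orders & polynomial in the input length and $r$\\
Proposition~\ref{prop:upper} & mixed integer & any rational orders & polynomial in the input length and $r$\\
\hline
Theorem~\ref{th:main} & mixed integer & $\K^2_2,\ \K^2_p,\ \K^2_{p/(p-1)}$ & PSPACE-hard, with input $p$ in binary\\
Theorem~\ref{th:pure} & integer & $\W_2,\ \W_p$ & PSPACE-hard, with input $p$ in binary\\
\hline
\end{tabular}
\caption{Feasibility in fixed dimension; $r$ is the largest numerator of an order.}\label{table}
\end{table}

The hardness results in fixed dimension that we know of rely on nonconvexity, as for the quadratic equations of Manders and Adleman~\cite{MA}, or on alternating quantifiers, as in the work of Nguyen and Pak~\cite{NP}. Convex constraints can simulate arithmetic circuits, as Tarasov and Vyalyi~\cite{TV} showed for semidefinite programs, and polynomially many arithmetic operations with integer division capture PSPACE~\cite{BMS}. However, such simulations spend new variables on every operation. We can afford only a constant number of operations.

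The proof has three steps. First, a constant number of cones suffices to carry out a fixed computation with sums, products, rounding and $p$th powers. Second, one such computation unfolds the digits of $p$ into an approximate table of exponentially many permutations, whose product decides a quantified Boolean formula. Third, an integer linear system in a constant number of unknowns multiplies all these permutations.

Several ingredients are classical. The permutations come from Barrington~\cite{Bar} and Cai and Furst~\cite{CF}, and we compress circuits with the construction of~\cite{MA}. Reading coefficients from the digits of a large power goes back to Robinson~\cite{Rob}, and underlies the arithmetic terms of Mazzanti~\cite{Maz}. In that theory any computed number may serve as an exponent, whereas our only exponent is $p$. This is why our tables are approximate, and why the third step must tolerate errors.

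Section~\ref{sec:prelim} fixes the notation and recalls the classical tools. Sections~\ref{sec:cones}, \ref{sec:tables} and~\ref{sec:hard} carry out the three steps. Section~\ref{sec:applis} derives some consequences, and Section~\ref{sec:concl} lists open questions.

\section{Preliminaries}\label{sec:prelim}

\paragraph{Notation.}
We work in the bit model, and hardness refers to polynomial-time many-one reductions. We write $\N=\{0,1,\dots\}$, $\rd{x}=\lfloor x+\frac12\rfloor$ and $0^0=1$. The bracket $[\,\cdot\,]$ equals $1$ if the enclosed statement holds and $0$ otherwise. The unit vectors are $\e_i$. A norm without subscript is the Euclidean norm, or the corresponding operator norm. Permutations of $\{1,\dots,5\}$ are identified with their matrices.

\begin{definition}[Mixed integer feasibility problem]
Given integer data $F_k,G_k,H$, rational orders $p_k=r_k/s_k>1$, and a set of coordinates required to be integer, decide whether the following system has a solution:
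\begin{equation}\label{eq:MF}\tag{\textbf{MF}}
\sum_{k=1}^d(F_k\x_k+G_kz_k)\le H,\qquad(\x_k,z_k)\in\K^{n_k}_{p_k},\quad k=1,\dots,d.
\end{equation}
All numbers are written in binary. The \emph{dimension} is the total number of variables, and $r=\max_kr_k$.
\end{definition}

\begin{proposition}\label{prop:upper}
In fixed dimension, \eqref{eq:MF} can be decided in time polynomial in the input length and in $r$.
\end{proposition}

\begin{proof}
Suppose that a convex set is defined by a first-order formula over the reals with a fixed number of free and quantified variables. By~\cite{KP}, one can decide whether it contains an integer point in time polynomial in the length of the formula and in its degree. Apply this to the projection of the continuous relaxation onto the integer coordinates. As recalled in~\cite{BMM}, $\|\x\|_{r/s}\le z$ holds if and only if there is $\bm t\ge0$ with $\sum_jt_j\le z$ and $\pm x_j^r\le z^{r-s}t_j^s$ for all $j$.
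\end{proof}

\begin{definition}[Templates]
A \emph{template} is a finite list of linear inequalities and of memberships of triples of affine expressions in cones, all coefficients being integers independent of $p$. In a \emph{norm template}, the cones are $\K_2^2$, $\K_p^2$ and $\K_q^2$, where $q=p/(p-1)$, and some variables are declared integer. In a \emph{power template}, the cones are $\W_2$ and $\W_p$, and all variables are integer.
\end{definition}

Both kinds can express semidefiniteness of $2\times2$ matrices, because
$$
\begin{pmatrix}v&u\\u&w\end{pmatrix}\succeq0\iff(u,v,w)\in\W_2\iff(2u,v-w,v+w)\in\K_2^2.
$$
A norm template takes the form \eqref{eq:MF} after naming each affine expression by a new variable, and making each original variable the first coordinate of a new cone of its own.

Let $\langle a,b\rangle=(a+b)^2+a$. We only use orders in the set $\PP$ of even integers
\begin{equation}\label{eq:p}
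p=2\langle\mu_1,\langle\mu_2,\langle\mu_3,\langle\mu_4,\mu_5\rangle\rangle\rangle\rangle,
\end{equation}
where $\mu_1,\dots,\mu_5$ are positive integers. Note that $\mu_i\le p$. All functions of $p$ below have domain $\PP$, and the letter $c$ denotes integer constants independent of $p$.

\begin{definition}[Terms]
The \emph{terms} form the smallest class of functions $\PP\to\Z$ that contains the constants and is closed under the operations
$$
f+g,\qquad fg,\qquad\lfloor f/g\rfloor\ \ (g\ge1),\qquad\rd{\sqrt f}\ \ (f\ge1),\qquad f^p\ \ (f\ge1).
$$
A \emph{ratio} is a quotient of terms whose denominator never vanishes. An \emph{exponent} is a polynomial in $p$ with coefficients in $\N$. A real function $f$ is \emph{moderate} if $|f|\le2^{p^c}$ for some $c$.
\end{definition}

By induction, every term is moderate.

\begin{lemma}\label{lem:terms}
Let $f$ be a term, $x$ a ratio and $E$ an exponent. Then $p$, $\mu_1,\dots,\mu_5$, $[f=0]$, $f^E$ and $\rd x$ are terms, and $\sum_{y=0}^Ex^y$ is a ratio.
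\end{lemma}

\begin{proof}
We have $[f=0]=\lfloor1/(1+f^2)\rfloor$. Since $p$ is even, $f^p=\rd{\sqrt{f^2+[f=0]}}^p-[f=0]$ for $f$ of any sign, and $f^E$ is a product of iterated $p$th powers. With $X=2^p$, the binomial theorem gives
$$
p=\lfloor(1+X)^p/X\rfloor-X\lfloor(1+X)^p/X^2\rfloor .
$$
The $\mu_i$ are recovered from $p$ using $\rd{\sqrt{\langle a,b\rangle}}=a+b$. Finally, write $x=g/h$ and $\delta=[g=h]$. Then $\rd x=\lfloor(2gh+h^2)/(2h^2)\rfloor$, and the geometric sum equals $(x^{E+1}-1+(E+1)\delta)/(x-1+\delta)$.
\end{proof}

We reduce from the PSPACE-complete problem of deciding whether a quantified Boolean formula is true. The next two results are known, and we include proofs of the precise forms that we need.

\begin{proposition}[after~\cite{Bar,CF}]\label{prop:barrington}
Let $\varphi$ be a closed prenex quantified Boolean formula, and let $\ell$ be twice its number of variables. There are $5\times5$ permutation matrices $R_0,R_1,\dots$, computable in polynomial time from $\varphi$ and the binary index, such that $R_j=I$ for $j\ge3\cdot4^\ell$ and, for every $N\ge3\cdot4^\ell$, the product
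\begin{equation}\label{eq:Pi}
\Pi=(R_{N-1}^{-1}R_N)\cdots(R_1^{-1}R_2)(R_0^{-1}R_1)
\end{equation}
satisfies $\Pi\e_1=\e_2$ if $\varphi$ is true, and $\Pi\e_1=\e_1$ otherwise.
\end{proposition}

\begin{proof}
Expand each quantifier into two levels of NAND gates. This gives a complete binary tree of depth $\ell$ whose leaf values are computable in polynomial time. To each node with value $b$ and each $5$-cycle $\sigma$, we assign a word of even permutations with product $\sigma^b$. At a leaf, the word is the single letter $\sigma^b$. At an inner node, choose $5$-cycles $\alpha,\beta$ with $\alpha\beta\alpha^{-1}\beta^{-1}=\sigma^{-1}$, which exist by~\cite{Bar}. Concatenate the words of the left, right, left and right child for $\alpha,\beta,\alpha^{-1},\beta^{-1}$, respectively, and multiply the first letter on the left by $\sigma$.

Let $\pi_{4^\ell-1}\cdots\pi_0$ be the word of the root for $\sigma=(1\,2\,3\,4\,5)$. Each letter is found by descending the tree once. Every even permutation is a commutator~\cite{Ore}, so we may write $\pi_i=\beta_i^{-1}\alpha_i^{-1}\beta_i\alpha_i$. For $i<4^\ell$, set $(R_{3i},R_{3i+1},R_{3i+2})=(I,\alpha_i,\beta_i)$. The corresponding three factors of \eqref{eq:Pi} multiply to $\pi_i$.
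\end{proof}

\begin{proposition}[after~\cite{MA}]\label{prop:MA}
Given a Boolean circuit that decides a set $T\subseteq\{0,\dots,2^h-1\}$, $h\ge1$, one can compute in polynomial time positive integers $\mu_1,\dots,\mu_5$ such that, for every $t\in\N$, the system
\begin{equation}\label{eq:MA}
y_1(\mu_1-y_1)=\mu_2y_2,\qquad y_1=\mu_3y_3+\mu_4+t,\qquad t+y_4=\mu_5
\end{equation}
has exactly $[t\in T]$ solutions in $\N^4$. Any solution has $y_i\le\max\{\mu_1,\mu_5\}$ for all $i$.
\end{proposition}

\begin{proof}
Assume that all gates are NAND gates. A gate with inputs $b',b''$ and output $b$ is described by the equation $b'+b''+2b+b^\circ=3$, which also determines the slack bit $b^\circ$. Add the equation saying that the output of the circuit is $1$. We obtain equations $L_k(\bm b)=c_k$ in $\bm b\in\{0,1\}^\kappa$, where $0\le L_k\le5$ and $b_1,\dots,b_h$ are the input bits. Define $a_i\in\N$, $\mu_4$ and $\mu_5$ by
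$$
\sum_{i=1}^\kappa a_ib_i=\sum_{i=1}^h2^{i-1}b_i+2^h\sum_k6^kL_k(\bm b),\qquad\mu_4=2^h\sum_k6^kc_k,\qquad\mu_5=2^h-1.
$$
For $0\le t\le\mu_5$, the equation $\sum_ia_ib_i=\mu_4+t$ has exactly $[t\in T]$ solutions $\bm b$.

Let $\mu_3$ be the least power of $2$ exceeding $\mu_4+\mu_5+\sum_ia_i$. Let $n_i$ be the least power of the $i$th odd prime exceeding $2\kappa\mu_3$, and let $\mu_2=n_1\cdots n_\kappa$. Two values $\lambda_i\in\{1,\dots,2\mu_3\}$ make $\theta_i:=\lambda_i\mu_2/n_i$ congruent to $a_i$ modulo $\mu_3$. They differ by $\mu_3$, so we may choose one that is coprime to $n_i$. Put $\mu_1=\sum_i\theta_i$, and note that $\mu_1<\mu_2$.

The first equation of \eqref{eq:MA} says that $y_1\le\mu_1$ and that $\mu_2$ divides $y_1(\mu_1-y_1)$. Modulo the prime power $n_i$, the number $\mu_1\equiv\theta_i$ is a unit, so this divisibility means $y_1\equiv0$ or $y_1\equiv\theta_i$. By the Chinese remainder theorem, the admissible values of $y_1$ are the $2^\kappa$ distinct sums $\sum_ib_i\theta_i$. The third equation says that $t\le\mu_5$, and then the second one says that $\sum_ia_ib_i=\mu_4+t$. Finally, $y_2,y_3,y_4$ are determined by $y_1$ and $t$, with $y_2,y_3\le y_1\le\mu_1$ and $y_4\le\mu_5$.
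\end{proof}

We can now define the reduction. Number the $120$ permutations $\sigma$ by $\iota(\sigma)\in\{0,\dots,119\}$. Given $\varphi$, take the matrices of Proposition~\ref{prop:barrington}, and set
$$
T=\{120j+\iota(R_j):0\le j<3\cdot4^\ell\},\qquad h=2\ell+14.
$$
A circuit for $T$ can be built in polynomial time. Let $p(\varphi)$ be the number \eqref{eq:p} formed from the output of Proposition~\ref{prop:MA}. It is computable in polynomial time, and $p(\varphi)\ge\mu_5\ge\max\{10^4,3\cdot4^\ell\}$. Moreover, for every $j\in\N$,
\begin{equation}\label{eq:Rj}
R_j=I+\sum_\sigma[120j+\iota(\sigma)\in T]\,(\sigma-I).
\end{equation}

\section{Representing Terms by Cone Constraints}\label{sec:cones}

In this section we show that terms may be used as coefficients in templates. The following definition applies to each of the two kinds of template.

\begin{definition}[Multipliers]
A moderate function $\lambda$ is a \emph{multiplier} if, for every $c$, there is a template with two distinguished variables $v,y$ such that, for all $p\in\PP$:
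\begin{enumerate}
\item every solution satisfies $y=\lambda v$;
\item every value $v$ with $|v|\le2^{p^c}$ extends to a solution.
\end{enumerate}
For power templates, $\lambda$ is integer-valued and only integer values of $v$ are considered.
\end{definition}

If $\lambda$ is a multiplier, we write $\lambda x$ inside a template for the output $y$ of a fresh copy of its template with $v=x$. By the first property, this expression has its intended meaning in every solution. By the second, with $c$ large enough, no intended solution is lost, provided that the intended values of $x$ are bounded by a moderate function. This will always be the case. Writing $v=v^+-v^-$, we see that it suffices to construct templates for $v\ge0$.

Integer constants are multipliers, and so are sums and products of multipliers. For norm templates, if $\lambda$ is a positive multiplier and $1/\lambda$ is moderate, then $1/\lambda$ is a multiplier, by exchanging $v$ and $y$.

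\begin{lemma}\label{lem:power}
\begin{enumerate}
\item For power templates, if $f\ge1$ is a multiplier, then so is $f^p$.
\item For norm templates, if $0<\lambda\le1$ is a multiplier, then so is $\varepsilon(\lambda):=(1+\lambda^p)^{1/p}-1$, and
\begin{equation}\label{eq:eps}
\frac{\lambda^p}{p}\Big(1-\frac{\lambda^p}{2}\Big)\le\varepsilon(\lambda)\le\frac{\lambda^p}{p}.
\end{equation}
\item For both kinds of template and every $c$, there is a multiplier $B\ge2^{p^c}$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $v,y\ge0$, the constraint $(fv,v,y)\in\W_p$ is equivalent to $y\ge f^pv$, and $(y,fy,fv)\in\W_p$ is equivalent to $y\le f^pv$. This proves the first part.

For the second part, consider the constraints
$$
(v,\lambda v,y)\in\K_p^2,\qquad(a,b,v)\in\K_q^2,\qquad y=a+\lambda b,
$$
with $a,b$ continuous. The first gives $y\ge\|(1,\lambda)\|_p\,v$, and the others give the reverse inequality by H\"older's inequality. For every $v\ge0$, equality in H\"older's inequality is attained, with $|a|,|b|\le v$. So $1+\varepsilon(\lambda)$ is a multiplier. The bounds \eqref{eq:eps} follow from $\frac1p\ln(1+x)\le(1+x)^{1/p}-1\le\frac xp$ and $\ln(1+x)\ge x-\frac{x^2}2$, for $x\ge0$.

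For the third part with power templates, apply the first part $c$ times to the constant $2$. With norm templates, apply $\varepsilon$ to the constant $\frac12$ a total of $c$ times. By \eqref{eq:eps}, the result is at most $2^{-p^c}$ and its reciprocal $B$ is moderate.
\end{proof}

An integer variable can easily be forced to equal a rounded number. We need more, namely to multiply other variables by that number. This is achieved by placing it on an extreme ray of a cone.

\begin{lemma}\label{lem:round}
Let $k$ be a moderate integer-valued function, and let $\lambda$ be a real function with $|\lambda-k|<\frac12$. Suppose that a template with integer variables $a,b$ is feasible for all $p\in\PP$ and implies
\begin{equation}\label{eq:cap}
a^2\le b\le2\lambda a-\lambda^2+\tfrac14.
\end{equation}
Then $k$ is a multiplier for templates of the same kind. Moreover, $(k,k^2)$ is the unique integer solution of \eqref{eq:cap}.
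\end{lemma}

\begin{proof}
Condition \eqref{eq:cap} reads $0\le b-a^2\le\frac14-(a-\lambda)^2$, which gives the last claim. Take $B\ge2^{p^c}$ from Lemma~\ref{lem:power}, and add the constraints
$$
0\preceq\begin{pmatrix}v&y\\y&w\end{pmatrix}\preceq\begin{pmatrix}B&Ba\\Ba&Bb\end{pmatrix}.
$$
The vector $(k,-1)$ lies in the kernel of the matrix on the right, hence also in the kernel of the one in the middle. Therefore $y=kv$. Conversely, $y=kv$ and $w=k^2v$ give a solution whenever $0\le v\le B$, and they are integers if $v$ is.
\end{proof}

\begin{theorem}\label{th:mult}
Every term is a multiplier, for both kinds of template.
\end{theorem}

\begin{proof}
We use induction on the construction of the term. Sums and products were treated above, as were $p$th powers for power templates. For each remaining operation we impose \eqref{eq:cap} for a suitable $\lambda$ and apply Lemma~\ref{lem:round}. The left inequality is $(a,1,b)\in\W_2$, so only the right one needs attention.

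For $k=\lfloor f/g\rfloor$, take $\lambda=(2f+1-g)/(2g)$, so that $|\lambda-k|\le(g-1)/(2g)$. After multiplication by $4g^2$, the right inequality is linear, and its coefficients are integer polynomials in $f$ and $g$.

For $k=\rd{\sqrt f}$, take $\lambda=\sqrt f$, which is never half an odd integer. The right inequality is $4b+4f-1\le8a\sqrt f$. Its left side is positive, so it is equivalent to $(4b+4f-1,\,8a,\,8fa)\in\W_2$.

For $k=f^p$ and norm templates, put $\delta=1/(2f^2)$ and $\lambda=\varepsilon(\delta f)/\varepsilon(\delta)$. By Lemma~\ref{lem:power}, $\lambda$ is a multiplier, so the right inequality can be imposed directly. By \eqref{eq:eps},
$$
f^p\big(1-(\delta f)^p\big)\le\lambda\le f^p(1+\delta^p),
$$
and hence $|\lambda-f^p|\le2^{-p}<\frac12$.
\end{proof}

\section{Approximating Long Tables by Terms}\label{sec:tables}

We now construct terms whose digits approximate all the matrices $R_0,\dots,R_p$, up to known scale factors.

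A \emph{Laurent expression} is a fixed expression built from terms, indeterminates $X_l$ and their inverses by sums, products and $p$th powers. For each $p$ it is a Laurent polynomial with integer coefficients, and we write $\ct$ for the constant coefficient. An \emph{array} is a function of $p$ and $\y\in\N^k$ of the form
$$
a(\y)=\ct\big(F_0F_1^{y_1}\cdots F_k^{y_k}\big),
$$
where the $F_i$ are Laurent expressions. A product of arrays is an array, as one sees by using disjoint sets of indeterminates.

\begin{lemma}\label{lem:sum}
If $a$ is an array and $E_1,\dots,E_k$ are exponents, then the sum of $a(\y)$ over $0\le y_i\le E_i$, $i=1,\dots,k$, is a term.
\end{lemma}

\begin{proof}
The sum is the constant coefficient of $G=F_0\prod_{i=1}^k\sum_{y=0}^{E_i}F_i^y$. Choose $c$ so that all degrees in $G$ are smaller than $p^c$ in absolute value, and the absolute values of the coefficients of $G$ add up to less than $X/2$, where $X=2^{p^c}$. Substitute $X_l=X^{p^{cl}}$. A nonconstant monomial becomes $X^\nu$ with $\nu\ne0$. Thus $G$ takes a value $x=\sum_{\nu\in\Z}g_\nu X^\nu$, where the $g_\nu$ are integers, $g_0=\ct(G)$ and $\sum_\nu|g_\nu|<X/2$. It follows that $g_0=\rd x-X\rd{x/X}$. By Lemma~\ref{lem:terms}, $x$ is a ratio and $g_0$ is a term.
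\end{proof}

The key point is that an array can approximate a power in which both the base and the exponent vary.

\begin{lemma}\label{lem:Gamma}
Let $M$ be a fixed power of $p$, and let $\beta=\binom{8M}{4M}^2$. There is an array $\Gamma$ such that, for all $y,\nu\in\N$ with $2\nu^2\le M$,
$$
(1-2\nu^2/M)\,\beta y^\nu\le\Gamma(y,\nu)\le\beta y^\nu .
$$
\end{lemma}

\begin{proof}
Put $n=4M$, $U_l=2-X_l-X_l^{-1}$ and $V_l=2+X_l+X_l^{-1}$. Define
$$
\Gamma(y,\nu)=\ct\big((1+X_0)^{My}X_0^{-\nu}\big)\cdot\ct\big((U_1+U_2)^\nu(V_1V_2)^n\big).
$$
The first factor is $\binom{My}{\nu}=\theta\,(My)^\nu/\nu!$ for some $\theta\in[1-\nu^2/M,1]$; this includes the case $y=0$. For the second factor, integration over the unit circle and Euler's beta integral give the super Catalan numbers~\cite{Ges}:
$$
\ct(U_l^iV_l^n)=\frac{(2i)!\,(2n)!}{i!\,n!\,(n+i)!}=\binom{2n}{n}\binom{2i}{i}\frac{i!\,n!}{(n+i)!}.
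$$
Hence the second factor equals
$$
\beta\,\nu!\sum_{i=0}^\nu\binom{2i}{i}\binom{2\nu-2i}{\nu-i}\frac{n!}{(n+i)!}\,\frac{n!}{(n+\nu-i)!}.
$$
The product of the two fractions lies between $(n+\nu)^{-\nu}$ and $n^{-\nu}$, and $\sum_i\binom{2i}{i}\binom{2\nu-2i}{\nu-i}=4^\nu$. So this factor is $\theta'\beta\,\nu!\,M^{-\nu}$ for some $\theta'\in[1-\nu^2/M,1]$, and the claim follows.
\end{proof}

From now on, we set
$$
K=p(p+1)^2,\qquad\omega_j=(j+1)^K,\quad j=0,\dots,p.
$$

\begin{theorem}\label{th:table}
There are integer $5\times5$ matrices $S_0,\dots,S_p$, defined for every $p\in\PP$, a term $L\ge1$, and a positive function $\gamma$ of $p$ such that:
\begin{enumerate}
\item the entries of every $S_j$ are at most $L$ in absolute value;
\item for every term $Z$, the entries of $S(Z):=\sum_{j=0}^pS_jZ^j$ are terms;
\item if $p=p(\varphi)$, then the matrices $R_j$ associated with $\varphi$ satisfy
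\begin{equation}\label{eq:approx}
\Big\|\frac{S_j}{\gamma\,\omega_j}-R_j\Big\|\le\frac1{40p},\qquad j=0,\dots,p.
\end{equation}
\end{enumerate}
\end{theorem}

\begin{proof}
For each permutation $\sigma$, let $\Delta_\sigma(y_0,\dots,y_4)$ be the sum of the squared residuals of the three equations \eqref{eq:MA}, with $t=120y_0+\iota(\sigma)$. We use one more index, $\sigma=*$, with $\Delta_*=y_1+y_2+y_3+y_4$. Let $\chi_\sigma(j)$ be the number of zeros of $\Delta_\sigma(j,\cdot)$ in $\{0,\dots,p\}^4$. Then $\chi_*(j)=1$. If $p=p(\varphi)$, Proposition~\ref{prop:MA} gives $\chi_\sigma(j)=[120j+\iota(\sigma)\in T]$ for the other indices.

\emph{Step 1: removing negative coefficients.} Lemma~\ref{lem:Gamma} controls only relative errors, so we must avoid cancellation. Let
$$
\Omega=\{(y_0,\dots,y_9)\in\N^{10}:y_i+y_{i+5}=p,\ i=0,\dots,4\}.
$$
On $\Omega$, for $i_1,\dots,i_k\in\{0,\dots,4\}$, we have the telescoping identity
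$$
-y_{i_1}\cdots y_{i_k}=-p^k+\sum_{l=1}^ky_{i_1}\cdots y_{i_{l-1}}\,y_{i_l+5}\,p^{k-l}.
$$
Each $-\Delta_\sigma$ is a fixed integer polynomial in the $\mu_i$ and the $y_i$. Apply the identity to its monomials with negative coefficients. Since $\mu_i\le p$, the negative constants that remain are dominated by $C=p^c$, for some $c$ common to all $\sigma$. We obtain polynomials $\Phi_\sigma(Y_0,\dots,Y_9)$ of degree at most four, whose coefficients are nonnegative terms, such that
$$
0\le\Phi_\sigma=C-\Delta_\sigma\le C\quad\text{on }\Omega.
$$
Put $J=Cp$. On $\Omega$, the quantity $(\Phi_\sigma/C)^J$ equals $1$ where $\Delta_\sigma=0$, and is at most $\exp(-p)$ elsewhere.

\emph{Step 2: replacing powers by arrays.} Consider the Laurent expression
$$
\Psi_\sigma=(1+Y_0)^K\,\Phi_\sigma^J=\sum_{\bm\nu}\psi_\sigma(\bm\nu)\,Y_0^{\nu_0}\cdots Y_9^{\nu_9}.
$$
Its coefficients are nonnegative, and its degree is at most some exponent $E$, common to all $\sigma$. Apply Lemma~\ref{lem:Gamma} with $M\ge20E^2p^2$, and define the integers
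$$
a_{\sigma,j}=\sum_{\y\in\Omega,\ y_0=j}\ \ \sum_{\bm\nu\in\{0,\dots,E\}^{10}}\psi_\sigma(\bm\nu)\prod_{i=0}^9\Gamma(y_i,\nu_i).
$$
The inner sum lies between $(1-p^{-2})\beta^{10}\Psi_\sigma(\y)$ and $\beta^{10}\Psi_\sigma(\y)$. With $\gamma=\beta^{10}C^J$, Step~1 gives
\begin{equation}\label{eq:count}
(1-p^{-2})\,\chi_\sigma(j)\le\frac{a_{\sigma,j}}{\gamma\,\omega_j}\le\chi_\sigma(j)+(p+1)^4\exp(-p).
\end{equation}

\emph{Step 3: assembling the matrices.} Set
$$
S_j=a_{*,j}I+\sum_{\sigma\ne*}a_{\sigma,j}(\sigma-I).
$$
By \eqref{eq:count}, all entries are bounded by one moderate function, and hence by a term of the form $L=2^{p^c}$. This proves the first claim.

For the second claim, observe that $Z^{y_0}$ is an array, and so are
$$
\psi_\sigma(\bm\nu)=\ct\Big(\Psi_\sigma\prod_iY_i^{-\nu_i}\Big),\qquad[y_i+y_{i+5}=p]=\ct\big(X_0^{-p}X_0^{y_i}X_0^{y_{i+5}}\big).
$$
Thus $\sum_ja_{\sigma,j}Z^j$ is the sum of a product of arrays over $\{0,\dots,p\}^{10}\times\{0,\dots,E\}^{10}$. It is a term by Lemma~\ref{lem:sum}.

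Finally, let $p=p(\varphi)\ge10^4$. Then \eqref{eq:count} yields $|a_{\sigma,j}/(\gamma\omega_j)-\chi_\sigma(j)|\le p^{-2}$. By \eqref{eq:Rj}, the left side of \eqref{eq:approx} is at most $241p^{-2}\le1/(40p)$.
\end{proof}

\section{Hardness of the Feasibility Problem}\label{sec:hard}

Take the matrices of Theorem~\ref{th:table}, and place the even and odd parts of $S(z)$ side by side:
$$
A(z)=\Big(\ \sum_{j\text{ even}}S_jz^j\ \Big|\ \sum_{j\text{ odd}}S_jz^j\ \Big)\in\Z[z]^{5\times10}.
$$
Let $\mathcal U$ be the space of polynomial vectors $u(z)=\sum_{j=0}^pu_jz^j$, with $u_j\in\R^{10}$, such that $A(z)u(z)=0$. In the next two lemmas, $p=p(\varphi)$ and $\Pi$ is the product \eqref{eq:Pi} with $N=p$.

\subsection{Polynomial solutions}

The weights $\omega_j$ are so strongly log-concave that each coefficient of $A(z)u(z)$ is dominated by its central summands. This turns the equation $A(z)u(z)=0$ into an approximate recurrence.

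\begin{lemma}\label{lem:kernel}
For every $u\in\mathcal U$, there are $v_0,v_p\in\R^5$ such that
$$
u_0=(0,v_0),\qquad u_p=\omega_p\,(0,v_p),\qquad\|v_p-\Pi v_0\|\le\tfrac19\|v_0\|.
$$
Moreover, $\|u_j\|\le2\|u_p\|$ for all $j$. In particular, $u=0$ if $u_p=0$ or if $v_0=0$.
\end{lemma}

\begin{proof}
Write $u_j=\omega_j(w_j,v_j)$ for even $j$ and $u_j=\omega_j(v_j,w_j)$ for odd $j$, where $v_j,w_j\in\R^5$. Put $\widetilde R_i=S_i/(\gamma\omega_i)$, so that $\|\widetilde R_i\|\le2$. The coefficient of $z^k$ in $A(z)u(z)$ vanishes if and only if
\begin{equation}\label{eq:conv}
\sum_{i+j=k}\omega_i\omega_j\widetilde R_iw_j=0\quad(k\text{ even}),\qquad\sum_{i+j=k}\omega_i\omega_j\widetilde R_iv_j=0\quad(k\text{ odd}),
\end{equation}
where $0\le i,j\le p$. For fixed $k$, the integer $(i+1)(j+1)\le(p+1)^2$ is largest exactly when $|i-j|\le1$. Every other weight $\omega_i\omega_j$ is therefore at most $(1-(p+1)^{-2})^K\le\exp(-p)$ times the largest one. Divide each equation in \eqref{eq:conv} by its largest weight, and use \eqref{eq:approx} and the orthogonality of $R_j$.

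For $k=2j$ we obtain
$$
\|w_j\|\le\Big(\frac1{40p}+2p\exp(-p)\Big)\max_i\|w_i\|,\qquad j=0,\dots,p,
$$
so all the $w_j$ vanish. For $k=2j+1$, with $V=\max_i\|v_i\|$, we obtain
$$
\|v_{j+1}+R_j^{-1}R_{j+1}v_j\|\le\Big(\frac1{20p}+2p\exp(-p)\Big)V\le\frac{V}{10p},\qquad j=0,\dots,p-1.
$$
The matrices $-R_j^{-1}R_{j+1}$ are orthogonal, so these errors add up to at most $V/10$ along any part of the recurrence. Hence $\|v_j\|\ge\frac9{10}V$ for every $j$. Since $p$ is even, we also get $\|v_p-\Pi v_0\|\le V/10\le\|v_0\|/9$. Finally, $\|u_j\|\le\omega_pV\le2\|u_p\|$.
\end{proof}

\subsection{Integer solutions}

We now replace the indeterminate $z$ by a large integer. Define the terms
$$
Q=\big(10(p+1)L\big)^{10(p+1)},\qquad Z=100\,Q^2.
$$
If a matrix has entries at most $L$ in absolute value, then all its minors of order at most $10(p+1)$ are at most $Q$ in absolute value. Consider the following linear system in $t\in\Z$ and $\x,\x'\in\Z^{10}$:
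\begin{equation}\label{eq:ILP}
A(Z)\x=0,\qquad\x=t\e_6+Z\x',\qquad1\le t\le Q,\qquad\|\x\|_\infty\le2QZ^p.
\end{equation}

\begin{lemma}\label{lem:ILP}
System \eqref{eq:ILP} is feasible. If $\varphi$ is true, every solution has $x_7>x_6$. If $\varphi$ is false, every solution has $x_7<x_6$.
\end{lemma}

\begin{proof}
The identity $A(z)u(z)=0$ and the condition that the last five coordinates of $u_0$ equal $\e_1$ form a system of $5(2p+1)+5=10(p+1)$ linear equations in as many unknowns. It is nonsingular by Lemma~\ref{lem:kernel}. Multiply its solution by the absolute value $t\le Q$ of its determinant. By Cramer's rule, we obtain $u\in\mathcal U$ with integer coefficients of absolute value at most $Q$, and $u_0=t\e_6$. Then $\x=u(Z)$ gives a solution of \eqref{eq:ILP}.

Conversely, let $(t,\x,\x')$ be any solution. We first lift it to an element of $\mathcal U$. Multiplication by $A(z)$ maps the vectors in $\R[z]^{10}$ of degree less than $p$ to the vectors in $\R[z]^5$ of degree less than $2p$; its matrix is a generalized Sylvester matrix~\cite{BKAK}. Both spaces have dimension $10p$, and the map is injective by Lemma~\ref{lem:kernel}. So it is bijective, and the absolute value $D$ of its determinant satisfies $1\le D\le Q$.

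Since $A(Z)\x=0$, we have $A(z)\x=(z-Z)\rho(z)$, where $\rho$ has integer coefficients and degree less than $p$. Write $\rho=A\eta$ with $\deg\eta<p$, and put
$$
u(z)=\x-(z-Z)\eta(z).
$$
Then $u\in\mathcal U$, $u(Z)=\x$, and $Du$ has integer coefficients. By Lemma~\ref{lem:kernel},
\begin{equation}\label{eq:lead}
\|\x-Z^pu_p\|\le2\|u_p\|\sum_{j<p}Z^j\le\tfrac1{25}Z^p\|u_p\|.
\end{equation}
As $\|\x\|\le2\sqrt{10}\,QZ^p$, it follows that $\|u_p\|\le7Q$, and hence $\|u_0\|\le14Q$. Now
$$
Du_0\equiv Du(Z)=D\x\equiv Dt\e_6\pmod Z,\qquad\|Du_0-Dt\e_6\|\le15Q^2<Z.
$$
Therefore $u_0=t\e_6$, that is, $v_0=t\e_1$. Lemma~\ref{lem:kernel} and \eqref{eq:lead} now give
$$
\Big\|\frac{\x}{t\,\omega_pZ^p}-(0,\Pi\e_1)\Big\|\le\frac19+\frac1{25}\cdot\frac{10}9<\frac15.
$$
By Proposition~\ref{prop:barrington}, the vector $(0,\Pi\e_1)$ equals $\e_7$ if $\varphi$ is true, and $\e_6$ otherwise.
\end{proof}

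\begin{proof}[Proof of Theorems~\ref{th:main} and~\ref{th:pure}]
Append the inequality $x_7\ge x_6$ to \eqref{eq:ILP}. The resulting system is defined for every $p\in\PP$, without reference to $\varphi$. It has $21$ integer unknowns, all bounded by a moderate function, and a fixed number of linear constraints. Its coefficients and right-hand sides are terms, by Lemma~\ref{lem:terms}, Theorem~\ref{th:table} and the identity
$$
2A(Z)=\big(S(Z)+S(-Z)\ \big|\ S(Z)-S(-Z)\big).
$$
By Theorem~\ref{th:mult}, there are a norm template $\Sigma$ and a power template $\Sigma'$ that are feasible for exactly the same $p\in\PP$ as this system. By Lemma~\ref{lem:ILP}, each of them is feasible at $p=p(\varphi)$ if and only if $\varphi$ is true. Since $p(\varphi)$ is computable in polynomial time, both theorems follow.
\end{proof}

\section{Applications}\label{sec:applis}

\subsection{Algorithms and linear reformulations}

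Mixed integer conic problems are often solved through polyhedral approximations. The following result limits what such a reformulation can achieve exactly.

\begin{corollary}
There is a constant $n_0$ with the following properties. Unless $\mathrm{P}=\mathrm{PSPACE}$, problem \eqref{eq:MF} in dimension $n_0$ cannot be decided in polynomial time. Unless $\mathrm{NP}=\mathrm{PSPACE}$, no polynomial-time algorithm converts its instances into mixed integer linear programs, in any number of variables, while preserving feasibility and infeasibility.
\end{corollary}

\begin{proof}
Apply Theorem~\ref{th:main}, and recall that mixed integer linear feasibility is in NP.
\end{proof}

\subsection{Convex sets defined by sparse polynomials}

In the sparse encoding, a polynomial is given by its nonzero coefficients and by the corresponding exponents in binary.

\begin{corollary}
There is a constant $n_1$ such that it is PSPACE-hard to decide whether a convex subset of $\R^{n_1}$, given by linear inequalities and by binomial inequalities in the sparse encoding, contains an integer point.
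\end{corollary}

\begin{proof}
In $\Sigma'$, name the arguments of each cone by new integer variables. As $p$ is even, the nonlinear constraints become $u^2\le vw$ and $u^p\le v^{p-1}w$, together with $v,w\ge0$.
\end{proof}

\subsection{Approximating optimal values}

The difficulty persists if feasibility is guaranteed and only a rough estimate of the optimal value is required.

\begin{corollary}
There is a fixed norm template with a binary variable $\xi$ for which it is PSPACE-hard to approximate $\min\xi$ within additive error $\frac13$, given an even integer $p$ in binary for which the template is promised to be feasible.
\end{corollary}

\begin{proof}
Append $x_6-x_7\le4QZ^p\xi$ and $\xi\in\{0,1\}$ to \eqref{eq:ILP}, and apply Theorem~\ref{th:mult}. By Lemma~\ref{lem:ILP}, the problem is feasible at $p=p(\varphi)$, with optimal value $0$ if $\varphi$ is true and $1$ otherwise.
\end{proof}

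\section{Conclusions}\label{sec:concl}

The order of a cone can carry the whole difficulty of a mixed integer program. For one fixed system, feasibility is decidable in time polynomial in $p$, yet it is PSPACE-hard when $p$ is written in binary. Hence the theorems of Lenstra and of Khachiyan and Porkolab do not extend to binary orders unless $\mathrm{P}=\mathrm{PSPACE}$.

Three questions remain open. First, Proposition~\ref{prop:upper} gives exponential time in fixed dimension, and we do not know whether polynomial space suffices. This appears to be tied to the parallel complexity of integer programming in fixed dimension, which already in the plane is equivalent to that of the Euclidean algorithm~\cite{SPL}. Second, our construction uses a cone, its dual and the second order cone, and we do not know whether one order is enough. Third, integrality is essential to the proof, so the continuous problem of~\cite{BMM} may still admit an algorithm that is polynomial in $\log r$ in fixed dimension.

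\end{document}
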